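# Reciprocity and the Radius of Semi-Passivity in Gaussian Process based Passivation with Small Model Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process compensator combined with PD feedback makes a class of unknown nonlinear systems passive outside a ball. This paper determines the smallest such ball over all storage functions, for bounded external inputs and model errors that are small in Lipschitz norm. Up to constants that depend only on bounds for the gains, its radius equals the violation of force–acceleration reciprocity at the origin. Up to such constants, the square of this radius is the mean power that a periodic input can extract. For $n$ inputs, quadratic storage functions overestimate the radius by at most a factor of order $\log n$. This factor is sharp, even for polynomial storage functions of degree $n^{1/5}$. For $n\ge3$ and small errors drawn from a Gaussian process posterior with a common kernel and noise level, the factor is constant with high probability.

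## I. Introduction

Passivity allows a system to be coupled to an environment whose dynamics are unknown. If the plant is unknown as well, the passivating controller has to rely on a learned model. Beckers and Hirche [1] learn the inverse dynamics of a system, which need not be control affine, by Gaussian process regression (GPR). They show that the closed loop is semi-passive [2], that is, passive outside a ball. The ball is computed from one quadratic storage function and a uniform bound on the model error.

This leaves a basic question open: does the ball belong to the closed loop, or only to the chosen storage function? A better storage function might absorb part of the model error, while another part might let the environment draw energy indefinitely.

Later work on learned port-Hamiltonian models also gives sufficient conditions in terms of error bounds [3]. Data-driven dissipativity tests search over prescribed classes of storage functions, typically quadratic ones [4], [5]. It is classical that exact passivity of a control affine system forces, under regularity assumptions, a symmetric high-frequency gain [6], [7]. Reciprocity of nonlinear systems is studied in [8]. These results do not quantify the loss caused by an asymmetric or nonlinear error. For switched linear systems, quadratic Lyapunov functions lose at most a factor $\sqrt n$ [9]. We know of no such bound for the radius of semi-passivity.

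The contribution of this paper is a two-sided answer for the closed loop of [1], under bounded inputs and a small Lipschitz error.

1. The optimal radius has the order of an explicit reciprocity defect, with constants independent of the dimension (Theorem 1).
2. Quadratic storage functions lose at most a factor of order $\log n$ (Theorem 2).
3. For one explicit error, all polynomials of degree at most $n^{1/5}$ lose this factor, whereas a storage function with an entropy term does not (Theorem 3).
4. For $n\ge3$ and random errors with a rotation invariant law, the storage function of [1] is optimal up to a constant with high probability (Theorem 4).

The logarithm comes from the theory of twisted Hilbert spaces. Lemma 3 is essentially known from [10]–[12], and [13] uses the same method for another stability problem. The map behind Theorem 3 is due to Kalton and Peck [11]. The link with storage functions and the four theorems are, to our knowledge, new.

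Section II introduces the closed loop and the radii. Section III contains the results and their proofs, followed by examples.

## II. Preliminaries

### A. Considered class of systems

We write $|\cdot|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about the origin, and $\langle\cdot\rangle$ for the mean of a periodic function. As in [1], the plant is
$$\dot x_1=x_2,\qquad \dot x_2=f(x,u),\qquad y=cx_1+x_2, \tag{1}$$
with $x_1,x_2,u\in\mathbb R^n$ and $c>0$. The input can be expressed as $u=f^{-1}(x,a)$, where $a=\dot x_2$.

A model $\mu$ of $\tilde f(x,a)=f^{-1}(x,a)+a$ is used in the control law
$$u=Kx+\mu(x,a)-w,\qquad K=[K_p\ \ K_d].$$
Here $K_p,K_d$ are symmetric and positive definite, and $w$ is the external input. With the model error $e=\tilde f-\mu$, the closed loop reads
$$w=w(x,a):=a+Kx-e(x,a). \tag{2}$$
As in [1], this implicit equation for $a$ is taken to hold at every instant.

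The storage function of [1] is $V_0(x)=\frac12x_1^\top K_px_1+\frac12|x_2|^2+cx_1^\top x_2$. Along (2),
$$\dot V_0=y^\top w-Q(x)+y^\top e(x,a), \tag{3}$$
where $Q(x)=x_2^\top(K_d-cI)x_2+cx_1^\top K_dx_2+cx_1^\top K_px_1$.

### B. Semi-passivity

Fix an input bound $W>0$ and domains $D_x$, $D_{\dot x}$. A pair $(x,a)\in D_x\times D_{\dot x}$ is *admissible* if $|w(x,a)|\le W$. A Lipschitz trajectory with $\dot x_1=x_2$ is admissible if $(x,\dot x_2)$ is admissible almost everywhere.

**Definition 1.** A *storage function* is a $C^1$ function $V\ge0$ on $D_x$ with $V(0)=0$. With $\dot V=\nabla_{x_1}V^\top x_2+\nabla_{x_2}V^\top a$, its *radius* is
$$r(V)=\sup\{|x| : (x,a)\text{ admissible},\ \dot V>y^\top w(x,a)\},$$
where $\sup\emptyset=0$. The loop is *passive* if this set is empty for some $V$.

The infimum of $r(V)$ over all storage functions is denoted by $r_*$. The infimum over polynomial storage functions of degree at most $d$ is denoted by $r_d$.

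Thus $r_*\le r_d\le r_2\le r(V_0)$ for $d\ge2$. The next quantity does not involve storage functions.

**Definition 2.** The *extractable power* $P$ is the supremum of $\langle-y^\top w\rangle$ over all admissible periodic trajectories.

### C. Gaussian process regression

In [1], $\mu$ is the posterior mean of $n$ independent Gaussian processes. Theorems 1–3 are deterministic and do not depend on how $\mu$ was obtained.

Theorem 4 uses the Bayesian model. Suppose that the components of $\tilde f$ are drawn independently from one Gaussian process prior. Suppose also that they are observed at common inputs, with independent Gaussian noise of a common variance. Given the data, the components of $e$ are then independent, identically distributed, centered Gaussian processes [14]. Hence $e$ and $Oe$ have the same law for every orthogonal matrix $O$.

## III. Main Result

The following assumptions are in force throughout.

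**Assumption 1.** There are $\kappa,\lambda>0$ with $\|K\|\le\kappa$, $V_0(x)\ge\lambda|x|^2$ and $Q(x)\ge\lambda|x|^2$. The domains are $D_x=B_R$ and $D_{\dot x}=B_{2(1+\kappa)R}$, with $R\ge W$.

**Assumption 2.** For some $0<\ell\le\ell_0$, we have $|e(0,0)|\le\ell W$ and
$$|e(x,a)-e(x',a')|\le\ell\,(|x-x'|+|a-a'|)\quad\text{on }D_x\times D_{\dot x}.$$

The threshold $\ell_0\le1/8$ is fixed by finitely many smallness requirements in the proofs. It and all constants $C$ depend only on $c,\kappa,\lambda$, and not on $n$, $W$, $R$, $\ell$ or $e$. We write $s\asymp t$ if $s\le Ct$ and $t\le Cs$.

**Remark 1.** Assumption 2 is stronger than the uniform error bound in [1]. It also makes the loop well posed. For $x\in D_x$ and $|w|\le W$, the map $a\mapsto w-Kx+e(x,a)$ is a contraction of $D_{\dot x}$ into itself, so (2) has exactly one solution there.

### A. Model error

Only the error at the state $x=0$ will matter. Put
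$$g(a)=e(0,a),\qquad A=\{a:(0,a)\text{ admissible}\},\qquad \rho=\tfrac34W,\qquad \bar r=\frac{W}{32(\kappa+1)}.$$

**Lemma 1.**

(a) Every pair with $|x|\le\bar r$ and $|a|\le\rho$ is admissible. Moreover, $B_\rho\subset A\subset B_{2\rho}$, and $|g|\le\frac52\ell W$ on $A$.

(b) For every admissible $(x,a)$ there is $a_0\in A$ with $|a-a_0|\le C|x|$.

(c) If $a_0\in A$, $0\le s\le1$ and $2(\kappa+2)(|x|+|a-sa_0|)\le(1-s)W$, then $(x,a)$ is admissible.

*Proof.* (a) For $|a|\le\rho$ we have $|w(x,a)|\le\frac{31}{32}W+(\kappa+1)|x|$. For $a\in A$ we have $|a|\le W+|g(a)|$ and $|g(a)|\le\ell(W+|a|)$. The claims follow.

(b) Let $a_0$ solve $w(0,a_0)=w(x,a)$. Then $(1-\ell)|a-a_0|\le(\kappa+\ell)|x|$.

(c) The pair lies in $D_x\times D_{\dot x}$. By (a), $|sg(a_0)-g(sa_0)|\le4\ell(1-s)W$. Hence
$$|w(0,sa_0)|=|s\,w(0,a_0)+sg(a_0)-g(sa_0)|\le W-\tfrac12(1-s)W.$$
Finally, $|w(x,a)-w(0,sa_0)|\le(\kappa+2)(|x|+|a-sa_0|)$. ∎

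**Definition 3.** The *reciprocity defect* is
$$\alpha=\frac1W\max_{a,b\in A}\,|a^\top g(b)-b^\top g(a)|. \tag{4}$$

This quantity has a mechanical meaning. Apply two inputs $w,w'\in B_W$ at the state $x=0$ and record the resulting accelerations $a,a'$. By (2), $W\alpha$ is the largest value of $|w^\top a'-w'^\top a|$. It therefore measures the failure of a reciprocity law of Maxwell–Betti type. Lemma 1 gives $\alpha\le8\ell W$.

It is convenient to replace $g$ by the homogeneous map
$$\Omega(v)=\frac{|v|}{2\rho}\left[g\Big(\frac{\rho v}{|v|}\Big)-g\Big(-\frac{\rho v}{|v|}\Big)\right],\qquad\Omega(0)=0.$$
It is continuous and satisfies $\Omega(tv)=t\Omega(v)$ for all real $t$. Taking $b=\pm\rho v/|v|$ in (4) gives
$$|a^\top\Omega(v)-v^\top g(a)|\le\tfrac43\alpha|v|\qquad(a\in A). \tag{5}$$
Taking $a=\pm\rho z/|z|$ in (5) gives
$$|z^\top\Omega(v)-v^\top\Omega(z)|\le\beta|z||v|,\qquad\beta:=2\alpha/W. \tag{6}$$
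Summing (6) over a finite decomposition $z=\sum_jh_j$ yields
$$\Big|v^\top\sum_j\Omega(h_j)-z^\top\Omega(v)\Big|\le\beta|v|\sum_j|h_j|. \tag{7}$$

For a matrix $L$, let $\theta(L)=\max_{|v|=1}|\Omega(v)-Lv|$, and put $M=\theta(0)$. By (6), $\theta(L^\top)\le\theta(L)+\beta$. Hence $S=\frac12(L+L^\top)$ satisfies $\theta(S)\le\theta(L)+\beta/2$, and (5) gives
$$\max_{a\in A}|g(a)-Sa|\le3\alpha+2W\theta(L). \tag{8}$$

The next two lemmas approximate $\Omega$ by a gradient and by a linear map. Only the second bound depends on the dimension.

**Lemma 2.** There is $\Psi\in C^1(\mathbb R^n)$ with $\Psi(0)=0$ and $|\nabla\Psi(z)-\Omega(z)|\le5\beta|z|$ for all $z$.

*Proof.* If $\beta=0$, then (6) shows that $\Omega$ is linear and symmetric, and $\Psi(z)=\frac12z^\top\Omega(z)$ works. Let $\beta>0$. In the spirit of the required supply [6], define
$$\psi(z)=\inf\Big\{\tfrac12z^\top\sum_j\Omega(h_j)+\beta H^2\ :\ \sum_jh_j=z,\ \ H=\sum_j|h_j|\Big\},$$
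where the infimum is over finite decompositions.

By (7), the value of any decomposition is at least $\frac12z^\top\Omega(z)-\frac12\beta|z|H+\beta H^2$. The one-term decomposition has the value $\frac12z^\top\Omega(z)+\beta|z|^2$. Thus $\psi$ is finite, and the infimum may be restricted to $H\le\frac43|z|$. Also, $\psi(tz)=t^2\psi(z)$ for $t\ge0$.

Appending $h$ to such a decomposition gives a decomposition of $z+h$. The value changes by
$$\tfrac12h^\top\sum_j\Omega(h_j)+\tfrac12(z+h)^\top\Omega(h)+\beta(2H|h|+|h|^2).$$
By (7), this is at most $z^\top\Omega(h)+\frac52\beta H|h|+(M+\beta)|h|^2$. Using (6), we obtain
$$\psi(z+h)-\psi(z)\le h^\top\Omega(z)+\tfrac{13}3\beta|z||h|+(M+\beta)|h|^2$$
for all $z,h$. Hence $\psi$ is locally Lipschitz, and $|\nabla\psi(z)-\Omega(z)|\le\frac{13}3\beta|z|$ almost everywhere.

It remains to smooth $\psi$. Let $\xi$ be a random vector with a smooth density supported in $B_1$, and put $\Psi(z)=\mathbb E\,\psi(z+\delta|z|\xi)$. A change of variables moves the dependence on $z$ into the density, so $\Psi$ is smooth for $z\ne0$. It is positively homogeneous of degree two, and therefore $C^1$ everywhere. For $|z|=1$,
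$$\nabla\Psi(z)=\mathbb E\big[(I+\delta z\xi^\top)\nabla\psi(z+\delta\xi)\big].$$
Since $\Omega$ is uniformly continuous on $B_2$ and $\frac{13}{3}<5$, the claim holds for small $\delta>0$. ∎

The following proof combines the dyadic estimate of [10] with the Gaussian argument behind Maurey's extension theorem [12].

**Lemma 3.** There is a matrix $L$ with $\theta(L)\le3k\beta$, where $k=\lceil\log_2(n^2+2)\rceil$.

*Proof.* Let $\theta_*=\min_L\theta(L)$. Let $\mathcal C\subset\mathbb R^{n^2+1}$ be the compact convex hull of the points $(vz^\top,\,v^\top\Omega(z))$ with $|v|=|z|=1$. The minimax theorem gives
$$\theta_*=\min_L\max_{(X,t)\in\mathcal C}\big(t-\operatorname{tr}(L^\top X)\big)=\max\{t:(0,t)\in\mathcal C\}.$$
By Carathéodory's theorem, there are unit vectors $v_i,z_i$ and weights $p_i\ge0$, for $1\le i\le2^k$, such that
$$\sum_i p_i=1,\qquad\sum_i p_iv_iz_i^\top=0,\qquad\sum_i p_iv_i^\top\Omega(z_i)=\theta_*.$$

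Let $\xi_i$ be independent standard normal variables. Put $Y=\sum_i\sqrt{p_i}\,\xi_iv_i$ and $Z=\sum_i\sqrt{p_i}\,\xi_iz_i$. These vectors are jointly Gaussian and uncorrelated, hence independent. Thus $\mathbb E\,Y^\top\Omega(Z)=0$, and homogeneity gives
$$\theta_*=\mathbb E\,Y^\top N,\qquad N=\sum_i\Omega(\sqrt{p_i}\,\xi_iz_i)-\Omega(Z).$$

For a dyadic block $\mathcal I$ of indices, let $Z_{\mathcal I}$ be the corresponding partial sum of $Z$, and let $p_{\mathcal I}=\sum_{i\in\mathcal I}p_i=\mathbb E|Z_{\mathcal I}|^2$. If $\mathcal I$ has the halves $\mathcal I'$ and $\mathcal I''$, put
$$N_{\mathcal I}=\Omega(Z_{\mathcal I'})+\Omega(Z_{\mathcal I''})-\Omega(Z_{\mathcal I}).$$
Then $N$ is the sum of the $N_{\mathcal I}$ over $k$ levels of blocks. By (6) and (7),
$$|N_{\mathcal I}|\le\beta(|Z_{\mathcal I'}|+|Z_{\mathcal I''}|+|Z_{\mathcal I}|),$$
so $\mathbb E|N_{\mathcal I}|^2\le9\beta^2p_{\mathcal I}$.

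The terms on one level are independent, and they are centered because $\Omega$ is odd. Each level therefore has $L^2$ norm at most $3\beta$. Since $\mathbb E|Y|^2=1$, the Cauchy–Schwarz inequality gives $\theta_*\le3k\beta$. ∎

### B. The optimal radius

Two further lemmas prepare the main theorem. The first constructs storage functions, and the second constructs a cycle that delivers energy.

**Lemma 4.** Let $\Psi\in C^1(\mathbb R^n)$ with $\Psi(0)=0$, and let $0\le\gamma\le200\ell W$. Suppose that
$$z^\top g(a)-\nabla\Psi(z)^\top a\le\gamma|z|\qquad(z\in\mathbb R^n,\ a\in A). \tag{9}$$
Then $V(x)=V_0(x)-\Psi(y)$ is a storage function, and all admissible pairs satisfy
$$\dot V\le y^\top w-\tfrac\lambda2|x|^2+C\gamma|x|. \tag{10}$$
In particular, $r(V)\le C\gamma$.

*Proof.* Maximizing over $a\in B_\rho$ in (9) and using Lemma 1(a) gives $|\nabla\Psi(z)|\le C\ell|z|$. Hence $|\Psi(y)|\le C\ell|x|^2$, so $V\ge0$ if $\ell_0$ is small. By (3),
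$$\dot V-y^\top w=-Q(x)+y^\top e(x,a)-\nabla\Psi(y)^\top(a+cx_2).$$
Take $a_0$ from Lemma 1(b). Then $|e(x,a)-g(a_0)|\le C\ell|x|$ and $|a+cx_2-a_0|\le C|x|$. By (9), the right-hand side is at most $-\lambda|x|^2+\gamma|y|+C\ell|x|^2$. This gives (10) for small $\ell_0$. ∎

**Lemma 5.** If $\alpha>0$, there is an admissible periodic trajectory with $|x(t)|\ge\alpha/C$ for all $t$ and $\langle-y^\top w\rangle\ge\alpha^2/C$.

*Proof.* Let $\Gamma$ be the supremum of $\langle z^\top g(\dot z)\rangle$ over all continuous, periodic, piecewise affine curves $z$ in $B_1$ with $\dot z\in A$. Then $0\le\Gamma\le3\ell W$. We first show that $\alpha\le14\Gamma$.

For $a\in A$ we have $-a/2\in A$. Put $m(a)=g(a)+2g(-a/2)$. Starting at an interior point $z_0$ of $B_1$, use the velocity $a$ for a time $\tau$ and the velocity $-a/2$ for a time $2\tau$. Letting $\tau\to0$ gives $z_0^\top m(a)\le3\Gamma$. Hence $|m(a)|\le3\Gamma$.

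Now let $a,b\in A$ and $\tau=1/(2\rho)$. Starting at $-\tau(a+b)/2$, use the velocities $a,\ b,\ -a/2,\ -b/2$ for the times $\tau,\ \tau,\ 2\tau,\ 2\tau$. The curve is a parallelogram in $B_1$. Evaluating each side at its midpoint gives
$$\frac\tau6\Big[a^\top g(b)-b^\top g(a)+\tfrac12b^\top m(a)-\tfrac12a^\top m(b)\Big]\le\Gamma.$$
Therefore $W\alpha\le18\rho\Gamma$, and so $\alpha\le14\Gamma$.

Next we turn a curve into a trajectory. Choose $z$ with $\langle z^\top g(\dot z)\rangle\ge\Gamma/2$, and a vector $v$ with $|v|=2$ and $v^\top\langle g(\dot z)\rangle\ge0$. For $\sigma>0$ and $0<s\le1$, define
$$y(t)=\sigma\big(v+z(st/\sigma)\big),\qquad x_1(t)=\int_0^\infty\exp(-c\zeta)\,y(t-\zeta)\,d\zeta,\qquad x_2=y-cx_1.$$
This trajectory is periodic and satisfies $\dot x_1=x_2$. Since $\sigma\le|y|\le3\sigma$, we have $\sigma/C\le|x|\le C\sigma$, independently of $s$. Its acceleration is $a=sa_0-cx_2$, where $a_0(t)=\dot z(st/\sigma)\in A$.

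By Lemma 1(c), there is a constant $C_1$ such that the choice $s=1-C_1\sigma/W$ makes the trajectory admissible whenever $C_1\sigma<W$. With this choice, $|a-a_0|\le C\sigma$, and hence $|e(x,a)-g(a_0)|\le C\sigma$. Averaging (3) gives
$$\langle-y^\top w\rangle=\langle y^\top e(x,a)-Q(x)\rangle\ge\tfrac12\sigma\Gamma-C_2\sigma^2.$$
Take $\sigma=\Gamma/(4C_2)$. Since $\Gamma\le3\ell W$, the condition $C_1\sigma<W$ holds for small $\ell_0$. Both claims now follow from $\Gamma\ge\alpha/14$. ∎

**Theorem 1.** Under Assumptions 1 and 2,
$$r_*\asymp\alpha\qquad\text{and}\qquad P\asymp\alpha^2.$$
The closed loop is passive if and only if $e(0,\cdot)$ coincides on $A$ with a symmetric linear map.

*Proof.* By (5), the function $\Psi$ of Lemma 2 satisfies (9) with
$$\gamma=\tfrac43\alpha+10\rho\beta\le17\alpha\le200\ell W.$$
Lemma 4 gives $r_*\le C\alpha$. Moreover, (10) implies $\dot V\le y^\top w+C\alpha^2$, and averaging gives $P\le C\alpha^2$.

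The constant trajectory $x=0$ is admissible, so the lower bounds are trivial if $\alpha=0$. Otherwise, Lemma 5 gives $P\ge\alpha^2/C$. On the trajectory of that lemma, every storage function satisfies $\langle\dot V\rangle=0>\langle y^\top w\rangle$. The dissipation inequality therefore fails at a point with $|x|\ge\alpha/C$, so $r_*\ge\alpha/C$.

These bounds and (10) show that the loop is passive exactly when $\alpha=0$. If $\alpha=0$, then (5) and (6) show that $g=\Omega$ on $A$, with $\Omega$ linear and symmetric. The converse is immediate from (4). ∎

**Remark 2.** The model error depends on $3n$ variables. Once Assumption 2 holds, the order of the optimal radius depends only on the $n$-dimensional slice $x=0$.

### C. Quadratic and polynomial storage functions

At states with zero velocity, the dissipation inequality nearly determines the velocity gradient of a storage function.

**Lemma 6.** Let $V$ be a storage function with $r(V)<r\le\bar r$, and put
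$$G(v)=v-\frac1{cr}\nabla_{x_2}V(rv,0).$$
Then $|G(v)-\Omega(v)|\le Cr/W$ for all $|v|=1$.

*Proof.* At $x=(rv,0)$ we have $y=crv$ and $\dot V=cr(v-G(v))^\top a$. By Lemma 1(a), the inequality $\dot V\le y^\top w(x,a)$ holds for every $a\in B_\rho$. It gives
$$v^\top g(a)-G(v)^\top a\le(\kappa+\ell)r.$$
By (5) and Theorem 1,
$$(\Omega(v)-G(v))^\top a\le(\kappa+1)r+\tfrac43\alpha\le Cr.$$
Maximizing over $a\in B_\rho$ proves the claim. ∎

**Theorem 2.** Under Assumptions 1 and 2,
$$r(V_0)\asymp\max_{a\in A}|g(a)|,\qquad r_2\asymp\min_{S=S^\top}\max_{a\in A}|g(a)-Sa|,$$
and
$$r_2\le C\ln(n+1)\,r_*.$$

*Proof.* The two upper bounds in the first line follow from Lemma 4, with $\Psi=0$ and with $\Psi(z)=\frac12z^\top Sz$ for an optimal $S$. In both cases $\gamma\le3\ell W$.

For the lower bounds, let $V$ be a storage function of degree at most two. It is a quadratic form, because it attains its minimum $0$ at the origin. If $r(V)\ge\bar r$, the bounds follow from $|g|\le3\ell W$. Otherwise, take $r(V)<r\le\bar r$. The map $G$ of Lemma 6 is then given by a matrix $L$ with $\theta(L)\le Cr/W$, and $L=0$ if $V=V_0$. Apply (8) with $\alpha\le Cr$, and let $r\downarrow r(V)$.

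Finally, Lemma 3 and (8) give a symmetric $S$ with $\max_A|g(a)-Sa|\le C\ln(n+1)\,\alpha$. Theorem 1 completes the proof. ∎

The logarithm cannot be removed, even by polynomials of high degree.

**Theorem 3.** Let $n\ge2$ and $0<\ell\le\ell_0$, and let Assumption 1 hold. There is an error satisfying Assumption 2 for which
$$r_*\asymp\frac{\ell W}{\ln n},\qquad\text{whereas}\qquad r_d\asymp\ell W\quad\text{for }2\le d\le\max\{2,n^{1/5}\}.$$
The order of $r_*$ is attained by
$$V(x)=V_0(x)-\frac\eta2\sum_{i=1}^ny_i^2\ln\frac{|y|}{|y_i|},\qquad\eta=\frac{\ell}{1+\ln\sqrt n}. \tag{11}$$

*Proof.* Define the Kalton–Peck map and its truncation by
$$F(z)_i=z_i\ln\frac{|z|}{|z_i|},\qquad F_n(z)_i=z_i\min\Big\{\ln\frac{|z|}{|z_i|},\ \ln\sqrt n\Big\},$$
with the value $0$ where $z_i=0$. The inequality $t\ln(T/t)\le T/2$, with $T=|z|/\sqrt n$, gives $|F(z)-F_n(z)|\le|z|/2$.

The map $F_n$ is continuous, and locally Lipschitz away from $0$. Almost everywhere its Jacobian is $D+\Pi(zz^\top/|z|^2-I)$, where $D$ is diagonal with entries in $[0,\ln\sqrt n]$ and $\Pi$ is a coordinate projection. Hence $F_n$ is $(1+\ln\sqrt n)$-Lipschitz. The error
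$$e(x,a)=\eta F_n(a)$$
therefore satisfies Assumption 2, and $\Omega=\eta F_n$.

*The optimal radius.* For $s,t>0$ we have $st\,|\ln(s/t)|\le\frac12|s^2-t^2|$. For unit vectors $z,v$, this gives the duality estimate of [11]:
$$|z^\top F(v)-v^\top F(z)|=\Big|\sum_iz_iv_i\ln\frac{|z_i|}{|v_i|}\Big|\le1.$$
The function $\Psi(z)=\frac\eta2\sum_iz_i^2\ln(|z|/|z_i|)$ is $C^1$, and differentiation gives $\nabla\Psi=\eta F$. Thus (9) holds with $\gamma=3\eta W$, and (11) has radius at most $C\eta W$.

Conversely, inserting $a=\rho(1,0,\dots,0)$ and $b=\rho(1,1,0,\dots,0)/\sqrt2$ into (4) gives $\alpha\ge\eta W/C$. Hence $r_*\asymp\eta W\asymp\ell W/\ln n$.

*Polynomials.* Theorem 2 gives $r_d\le r(V_0)\le C\ell W$. For $n$ below any absolute constant, the lower bound follows from $r_d\ge r_*$. So let $n$ be large and $d=\lfloor n^{1/5}\rfloor$.

Let $V$ be a polynomial storage function of degree at most $d$. If $r(V)\ge\bar r$, there is nothing to prove. Otherwise, take $r(V)<r\le\bar r$ and $G$ from Lemma 6. The polynomial $p(v)=v^\top G(v)/\eta$ has degree at most $d$. If $v$ has $k$ entries equal to $\pm k^{-1/2}$ and all others zero, then
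$$\big|p(v)-\tfrac12\ln k\big|\le\varepsilon:=\frac{Cr}{\eta W}.$$

We use symmetrization and Markov's inequality at the nodes $1/k$; the latter device appears in [15]. Average $p$ over all sign changes and permutations of the coordinates. The result is a symmetric polynomial of degree at most $d/2$ in $v_1^2,\dots,v_n^2$. It is therefore a linear combination of products of the power sums $\sum_iv_i^{2j}$, where the indices $j\ge1$ in each product add up to at most $d/2$. On the vectors above, these power sums equal $k^{1-j}$. Hence there is a univariate polynomial $q$ of degree at most $d/2$ with
$$\big|q(1/k)-\tfrac12\ln k\big|\le\varepsilon\qquad(k=1,\dots,n).$$

We claim that $\varepsilon\ge\frac1{50}\ln n$. We may assume $\varepsilon\le\frac12\ln n$, so that $|q(1/k)|\le\ln n$ at all nodes. Let $\|\cdot\|$ be the maximum norm on the interval $[1/n,1/d^2]$, whose length is at least $1/(2d^2)$.

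Markov's inequality states that a polynomial of degree at most $m$ on an interval of length $h$ satisfies $\|q'\|\le2m^2\|q\|/h$. Here it gives $\|q'\|\le d^4\|q\|$. Every point of the interval lies within $1/(2d^4)$ of a node in the interval. Thus $\|q\|\le\ln n+\frac12\|q\|$, and consequently $\|q'\|\le2n^{4/5}\ln n$.

Comparing the nodes with $k=\lceil n^{9/10}\rceil$ and $k=n$ gives
$$\tfrac1{20}\ln n-1\le2\varepsilon+2n^{-1/10}\ln n.$$
This proves the claim for large $n$. Hence $r\ge\eta W\ln n/C\ge\ell W/C$, and we let $r\downarrow r(V)$. ∎

**Remark 3.** The correction in (11) is $\eta|y|^2/4$ times the Shannon entropy of the weights $y_i^2/|y|^2$. Fix $\ell$, $W$ and the gain bounds. As $n\to\infty$, the optimal radius and the extractable power tend to zero. No search over polynomial storage functions of degree at most $n^{1/5}$ can certify that the radius does so.

### D. Gaussian process errors

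Theorem 3 describes a worst case. For the posterior errors of Section II-C, a large gap is unlikely.

**Theorem 4.** Let $n\ge3$ and let Assumption 1 hold. Let $e$ be a random error whose law is invariant under $e\mapsto Oe$ for all orthogonal $O$. Suppose that Assumption 2 holds with positive probability, and condition on this event. Then, for every $0<t\le1$,
$$r(V_0)\le\frac Ct\,r_*$$
outside an event of probability at most $t^{n-2}$.

*Proof.* Assumption 2 is invariant under $e\mapsto Oe$, so the conditional law is invariant as well. By Fubini's theorem, it suffices to fix $e$ and treat $Oe$ with a uniformly distributed orthogonal matrix $O$. This replaces $\Omega$ by $O\Omega$ and leaves $M$ unchanged.

Theorem 2 and (8) with $L=0$ give $r(V_0)\le C(\alpha+WM)$. By Theorem 1, the assertion holds whenever $\beta\ge tM/\pi$. It remains to bound the probability that $\beta<tM/\pi$, where we may assume $M>0$.

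Choose a unit vector $z$ with $|\Omega(z)|=M$. Put $q=O^\top z$, and let $\vartheta$ be the angle between $q$ and $\Omega(z)$. Let $p$ be the projection of $O\Omega(z)$ onto $z^\perp$. Given $q$, the vector $p$ is uniform on a sphere of dimension $k=n-2$ and radius $M\sin\vartheta$.

If $\beta<tM/\pi$, then (6) for $O\Omega$ implies
$$|v^\top p-q^\top\Omega(v)|\le tM/\pi\qquad\text{for all unit }v\perp z.$$
For fixed $q$, this confines $p$ to a set of diameter at most $2tM/\pi$.

A subset of the unit $k$-sphere with diameter at most $\delta$ has normalized measure at most $\delta^k$. Indeed, for $\delta<1$ it lies in a cap of angular radius $\phi<\pi/2$ with $\sin\phi\le\delta$. This cap has measure
$$\frac{\int_0^\phi\sin^{k-1}\zeta\,d\zeta}{\int_0^\pi\sin^{k-1}\zeta\,d\zeta}\le\sin^k\phi,$$
by the substitution $\sin\zeta=\sin\phi\,\sin\zeta'$.

The conditional probability given $q$ is therefore at most $\big(2t/(\pi\sin\vartheta)\big)^k$. The density of $\vartheta$ on $[0,\pi]$ is proportional to $\sin^k\vartheta$. The total probability is thus at most
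$$\Big(\frac{2t}\pi\Big)^k\frac{\pi}{\int_0^\pi\sin^k\vartheta\,d\vartheta}\le t^k,$$
where the last step is Jensen's inequality. ∎

## Examples

Take the gains from the simulation in [1], repeated in each coordinate: $c=0.5$, $K_d=0.9I$ and $K_p=I$. They satisfy Assumption 1 in every dimension, with $\kappa=1.4$ and $\lambda=0.2$. The table gives the orders of the radii for five errors, as obtained from Theorems 1–3. The matrix $J$ is the rotation by a right angle.

| Error $e(x,a)$ | Interpretation | $r(V_0)$ | $r_2$ | $r_*$ |
|---|---|---|---|---|
| $\ell x_2$ | damping error | $0$ | $0$ | $0$ |
| $\ell a$ | mass error | $\ell W$ | $0$ | $0$ |
| $\ell\lvert a\rvert$, $n=1$ | rectifying error | $\ell W$ | $\ell W$ | $\ell W$ |
| $\ell Ja$, $n=2$ | skew coupling | $\ell W$ | $\ell W$ | $\ell W$ |
| $\eta F_n(a)$, $n\ge2$ | Kalton–Peck error | $\ell W$ | $\ell W$ | $\ell W/\ln n$ |

All five errors have a maximum of order $\ell R$ on $D_x\times D_{\dot x}$, so a uniform error bound does not separate them. The first two loops are passive. From the next two, a periodic input extracts mean power of order $\ell^2W^2$. In the last one, the extractable power is smaller by a factor of order $\ln^2n$.

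## Conclusion

For bounded inputs and small Lipschitz errors, the optimal radius of semi-passivity has the order of the reciprocity defect at the origin. An explicit storage function gives the upper bound, and a cycle that delivers energy gives the lower bound. Quadratic storage functions lose a factor of order $\log n$ in the worst case, and polynomials of degree $n^{1/5}$ do no better. For rotation invariant random errors and $n\ge3$, the storage function of [1] is optimal up to a constant with high probability. The constants and the exponent $1/5$ have not been optimized, and errors with a large Lipschitz constant are not covered.
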